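# The generalized Jacobians of semismooth functions

Claude

*Autonomous unpublished manuscript*

Every nonempty compact convex set of matrices is known to be the generalized Jacobian of a Lipschitzian function at a point. We characterize the sets which occur when the function is semismooth at that point. For functions of at least two variables, if two elements of such a set differ by an injective matrix, then its extreme points have measure zero in its relative boundary. A strictly convex set occurs if and only if no two of its elements differ in this way. It follows that the generalized Jacobian at a root, when it consists of nonsingular matrices, decides which one-step error estimates are possible for Newton's method. Either some equation with this generalized Jacobian has a quadratic estimate, or none has an estimate of any order greater than one. In dimension at least two the second alternative is generic. The characterization also holds for generalized Hessians.

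*Key words:* Semismoothness, generalized Jacobian, extreme points, Newton's methods.

## 1. Introduction

The iteration

$$x^{k+1}=x^k-V_k^{-1}F(x^k),\qquad V_k\in\partial F(x^k), \tag{1.1}$$

extends Newton's method to an equation $F(x)=0$ in which $F$ is only locally Lipschitzian. Here $\partial F$ is Clarke's generalized Jacobian [5]. Qi and Sun [16] proved local superlinear convergence to a root $x^*$ when all matrices in $\partial F(x^*)$ are nonsingular and $F$ is semismooth at $x^*$. They obtained the order $1+p$ when $F$ is $p$-order semismooth there.

The first hypothesis concerns a set of matrices, and the second concerns a function. We ask whether the second also restricts the set. *Which sets of matrices are the generalized Jacobian of a function at a point where it is semismooth?* We call these sets *admissible*.

Without semismoothness there is no restriction. Bartl and Fabian [1] showed that every nonempty compact convex set of $m\times n$ matrices is the generalized Jacobian of a Lipschitzian function at a point. Bartl, Fabian and Kolář [2] realized every nonempty compact connected set as a Bouligand Jacobian. For scalar functions see [4], and also [6], where convex bodies are realized by an everywhere differentiable function. To our knowledge, the semismooth case has not been considered.

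Our starting point is Lemma 2.2 of [16]: for each direction $h$, some $V\in\partial F(x)$ satisfies $Vh=F'(x;h)$. In Section 2 we reverse the roles of $V$ and $h$. Under semismoothness, each extreme point $V$ of $\partial F(x)$ satisfies this equation for some $h\ne0$. We prove that this condition, together with the requirement that the Jacobians of $F'(x;\cdot)$ lie in the set, characterizes admissibility. Every admissible set is realized by a function which is $C^\infty$ away from one point and 1-order semismooth at that point.

Section 3 contains the main result, for $n\geq2$. If no two elements of a compact convex set differ by an injective matrix, the set is admissible. If two of them do, it can be admissible only if almost no point of its relative boundary is extreme. This settles the question for all strictly convex sets, of any dimension. It also shows that admissible sets are nowhere dense when $m\geq n\geq2$. For example, in the $n\times n$ matrices a ball of the spectral norm is admissible and a ball of the Frobenius norm is not.

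In Section 4 we determine which bounds on the one-step contraction factor of (1.1) are compatible with a given set $\partial F(x^*)$ of nonsingular matrices. An admissible set is compatible with every modulus. Any other set is compatible exactly with the moduli whose Dini integral diverges. In Section 5 we treat functions with semismooth gradients, the class to which the augmented Lagrangians of [16] belong.

## 2. Admissible sets

Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian. We write $D_F$ for its set of points of differentiability and $JF(x)$ for its $m\times n$ Jacobian. The Bouligand Jacobian $\partial_BF(x)$ [15] consists of all limits of $JF(x_i)$ with $x_i\in D_F$ and $x_i\to x$. It is compact, and $\partial F(x)=\operatorname{co}\partial_BF(x)$. By Section 2.6 of [5], $\partial F$ is upper semicontinuous and

$$F(y)-F(x)\in\operatorname{co}\partial F([x,y])(y-x). \tag{2.1}$$

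Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Semismoothness is due to Mifflin [13] for $m=1$. By Proposition 2.1 and Theorem 2.3 of [16], $F$ is semismooth at $x$ if and only if it is directionally differentiable at $x$ and

$$Vh-F'(x;h)=o(\|h\|)\qquad\text{for }V\in\partial F(x+h),\ h\to0. \tag{2.2}$$

It is $p$-order semismooth if the remainder is $O(\|h\|^{1+p})$.

Throughout, $K$ is a nonempty compact convex set of $m\times n$ matrices, and $\operatorname{ext}K$ is its set of extreme points. The set $K-K$ is a neighborhood of zero in its linear span. Hence this span contains an injective matrix if and only if two elements of $K$ differ by one.

We call $G:\mathbb R^n\to\mathbb R^m$ *conical* if it is Lipschitzian and $G(th)=tG(h)$ for $t\geq0$. The directional derivative of a function semismooth at a point is conical [16, Lemma 2.2]. A conical function satisfies Euler's identity $JG(h)h=G(h)$ on $D_G$. We associate with it the closed set

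$$\Sigma(G)=\{V\in\mathbb R^{m\times n}: Vh=G(h)\text{ for some }h\neq0\}.$$

The notation $JG\in K$ means that $JG(h)\in K$ for all $h\in D_G$. Finally, $\eta_\varepsilon$ is a standard mollifier supported in the ball of radius $\varepsilon$.

**Lemma 2.1.** *Suppose that locally Lipschitzian functions $G_j$ converge to a Lipschitzian function $G$, and that $\operatorname{dist}(JG_j(y),K)\to0$ for $y\in D_{G_j}$, both uniformly on bounded sets. Then $JG\in K$.*

**Proof.** The matrices $J(G_j*\eta_\varepsilon)(y)$ are averages of Jacobians of $G_j$, and they converge to $J(G*\eta_\varepsilon)(y)$. So the latter belongs to $K$. If $y\in D_G$, then

$$J(G*\eta_\varepsilon)(y)-JG(y)=\int[G(y-z)-G(y)+JG(y)z]\,\nabla\eta_\varepsilon(z)^{\mathrm T}\,dz,$$

which tends to zero with $\varepsilon$. □

**Theorem 2.2** (characterization). *For a conical function $G$, the following are equivalent:*

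(i) *some function $F$ is semismooth at $0$ with $\partial F(0)=K$ and $F'(0;\cdot)=G$;*

(ii) *$JG\in K$ and $\operatorname{ext}K\subset\Sigma(G)$;*

(iii) *for each continuous $\omega:(0,\infty)\to(0,\infty)$ there is a Lipschitzian $F$, of class $C^\infty$ away from $0$, such that $F(0)=0$, $F'(0;\cdot)=G$, $\partial F(0)=K$, and*

$$\|F(x)-G(x)\|+\|JF(x)x-G(x)\|\leq\omega(\|x\|)\|x\|\qquad(x\ne0). \tag{2.3}$$

*Every $F$ as in* (i) *satisfies $\partial_BF(0)\subset\Sigma(G)$. In particular, $K$ is admissible if and only if* (ii) *holds for some conical $G$.*

**Proof.** (i) → (ii). The functions $G_t(h)=[F(th)-F(0)]/t$ converge pointwise to $G$ as $t\downarrow0$. They are uniformly Lipschitzian on each ball, so the convergence is uniform on bounded sets. Since $JG_t(h)=JF(th)$, upper semicontinuity and Lemma 2.1 give $JG\in K$.

Let $V=\lim JF(x_i)$, where $x_i\in D_F$ and $x_i\to0$. If $x_i=0$ infinitely often, then $G$ is the linear function $V$, and $V\in\Sigma(G)$. Otherwise we may assume $x_i/\|x_i\|\to h$, and (2.2) gives $Vh=G(h)$. Thus $\operatorname{ext}K\subset\partial_BF(0)\subset\Sigma(G)$.

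(ii) → (iii). We may assume $\omega(r)\leq\min\{r,1\}$. For a smooth function $H$ on $\mathbb R^n\setminus\{0\}$, put

$$e_H(x)=\frac{\|H(x)-G(x)\|+\|JH(x)x-G(x)\|}{\|x\|}+\operatorname{dist}(JH(x),K).$$

We first smooth $G$, and then insert the extreme points of $K$.

Let $\Lambda=\max_{V\in K}\|V\|$, which is a Lipschitz constant of $G$. Let $G_j=G*\eta_{\varepsilon_j}$. Then $JG_j\in K$ and $\|G_j-G\|\leq\Lambda\varepsilon_j$. Writing $x=(x-z)+z$ in the convolution and using Euler's identity, we also get

$$\|JG_j(x)x-G(x)\|\leq2\Lambda\varepsilon_j.$$

Take a locally finite smooth partition of unity $\{\phi_j\}_{j\geq1}$ on $\mathbb R^n\setminus\{0\}$ with compact supports. Set $H=\sum_j\phi_jG_j$. Since $\sum_j\nabla\phi_j=0$,

$$JH=\sum_j\phi_jJG_j+\sum_j(G_j-G)\nabla\phi_j^{\mathrm T}.$$

Consequently

$$e_H(x)\leq\sum_{j:\ x\in\operatorname{supp}\phi_j}C_j\varepsilon_j, \tag{2.4}$$

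where $C_j$ depends only on $\phi_j$ and $\Lambda$. Choose $\varepsilon_j$ so that $C_j\varepsilon_j\leq2^{-j-1}\omega(\|x\|)$ on $\operatorname{supp}\phi_j$. Then $e_H(x)\leq\frac12\omega(\|x\|)$.

Choose $V_i\in\operatorname{ext}K$ so that every extreme point is a cluster point of the sequence. Choose unit vectors $h_i$ with $V_ih_i=G(h_i)$. Put

$$x_i=4^{-i}h_i,\qquad A_i=JH(x_i),\qquad B_i=V_i-A_i.$$

We use a logarithmic cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let

$$\psi_i(z)=\chi\big(T_i^{-1}\log(\rho_i/\|z\|)\big),\qquad\psi_i(0)=1,$$

where $0<\rho_i\leq\frac12\|x_i\|$ and $T_i\geq1$. This function is smooth, equals $1$ near zero, and vanishes for $\|z\|\geq\rho_i$. With $C$ depending only on $\chi$ and $n$,

$$\|z\|\,\|\nabla\psi_i(z)\|+\|z\|^2\|\nabla^2\psi_i(z)\|\leq C/T_i. \tag{2.5}$$

Define $F(0)=0$ and

$$F(x)=H(x)+\sum_i\psi_i(x-x_i)B_i(x-x_i)\qquad(x\neq0). \tag{2.6}$$

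The balls $\|x-x_i\|\leq\rho_i$ are disjoint and accumulate only at the origin. Hence $F$ is smooth away from the origin, and $JF(x_i)=V_i$.

Fix $i$, and let $\rho_i\to0$ and $T_i\to\infty$. Uniformly on the $i$th ball, with $\psi=\psi_i(x-x_i)$,

$$F(x)-H(x_i)\to0,\qquad JF(x)-[(1-\psi)A_i+\psi V_i]\to0.$$

Because $V_ix_i=G(x_i)$ and $V_i\in K$, we have

$$[(1-\psi)A_i+\psi V_i]x_i-G(x_i)=(1-\psi)[A_ix_i-G(x_i)],$$

$$\operatorname{dist}\big((1-\psi)A_i+\psi V_i,K\big)\leq\operatorname{dist}(A_i,K).$$

So the supremum of $e_F$ on this ball has upper limit at most $e_H(x_i)\leq\frac12\omega(\|x_i\|)$. We can therefore fix $\rho_i$ and $T_i$, for each $i$, so that $e_F(x)\leq\omega(\|x\|)$ for all $x\neq0$.

This proves (2.3) and gives $F'(0;\cdot)=G$. The function $F$ is continuous and has bounded Jacobian away from $0$, so it is Lipschitzian. All cluster points of $JF(x)$ as $x\to0$, $x\ne0$, lie in $K$. If $0\in D_F$, then also $JF(0)=JG(0)\in K$. Hence $\operatorname{ext}K\subset\partial_BF(0)\subset K$, and $\partial F(0)=K$.

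(iii) → (i). Take $\omega(r)=r$ and apply (2.2). □

The last function is 1-order semismooth at every point. So the family of admissible sets does not change if we demand this stronger property.

**Proposition 2.3.** *The family of admissible sets is closed in the Hausdorff metric.*

**Proof.** Let $K_j\to K$, and let $G_j$ satisfy Theorem 2.2(ii) for $K_j$. The $G_j$ have a common Lipschitz constant. Along a subsequence they converge uniformly on bounded sets to a conical $G$, and $JG\in K$ by Lemma 2.1.

Let $S$ be the set of cluster points of sequences $V_j\in\operatorname{ext}K_j$, taken along this subsequence. Passing to the limit in $V_jh_j=G_j(h_j)$, with $\|h_j\|=1$, gives $S\subset K\cap\Sigma(G)$. Carathéodory's theorem gives $K=\operatorname{co}S$. Hence $\operatorname{ext}K\subset S\subset\Sigma(G)$. □

**Corollary 2.4.** (i) *If no two elements of $K$ differ by an injective matrix, then $K$ is admissible. In particular, every $K$ is admissible when $m<n$.*

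(ii) *If no two elements of $K$ differ by a matrix of rank one, then $K$ is admissible if and only if there is $A\in K$ such that $V-A$ is noninjective for every $V\in\operatorname{ext}K$.*

(iii) *If $n=1$, then $K$ is admissible if and only if it is a point or a segment.*

**Proof.** For $G(h)=Ah$, the set $\Sigma(G)$ consists of those $V$ for which $V-A$ is not injective. This proves (i) and the sufficiency in (ii).

For the necessity in (ii) we use the standard ellipticity argument (see [14]). Translate $K$ so that it contains zero. Its span $L$ contains no matrix of rank one. Let $\Pi$ be the orthogonal projection onto $L^\perp$. If $JG\in K$, the Fourier transform of $G$ satisfies $\Pi(\widehat G\,\xi^{\mathrm T})=0$. For $\xi\neq0$ the map $a\mapsto\Pi(a\xi^{\mathrm T})$ is injective, with a left inverse depending smoothly on $\xi$. So $\widehat G$ is supported at the origin and $G$ is a polynomial. Being conical, it is linear.

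For (iii), note that $\Sigma(G)=\{G(1),-G(-1)\}$ and that these two slopes can be prescribed. □

**Example 2.5.** Let $m=n$ and $K=\{V:\|V\|\leq1\}$. Its extreme points are the orthogonal matrices. Fix a unit vector $e$ and put $G(h)=\|h\|e$. Then $JG\in K$, and an orthogonal $Q$ satisfies $Qh=G(h)$ at $h=Q^{\mathrm T}e$. Thus $K$ is admissible.

No linear $G(h)=Ah$ would serve here. The mean of $\det(I-DA)$ over all diagonal matrices $D$ with entries $\pm1$ is $1$, so some $D-A$ is nonsingular.

## 3. The extreme points of an admissible set

In the space of all $n\times n$ matrices, $\Sigma(G)$ is swept out by an $(n-1)$-parameter family of affine spaces of codimension $n$. It is thus a ruled hypersurface. Inside a subspace $L$ this count breaks down, since $Vh=G(h)$ may impose far fewer than $n$ conditions on $V\in L$. Nor is Sard's theorem available, as $G$ is only Lipschitzian. The next lemma repairs the count.

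We use the following facts from [3]. Sets defined by first-order formulas in polynomial equations and inequalities are semialgebraic. A semialgebraic set is a finite union of real-analytic submanifolds, each analytically diffeomorphic to an open cube or a point. If a semialgebraic set is projected onto a set $Z$, and all fibers over $Z$ have dimension equal to (at most) $k$, then its dimension is equal to (at most) $\dim Z+k$.

For a linear space $N$ of matrices, write $Nh=\{Bh:B\in N\}$.

**Lemma 3.1.** *Let $G$ be Lipschitzian on all of $\mathbb R^n$, and let $N$ be the span of the differences $JG(x)-JG(y)$, $x,y\in D_G$. Then only finitely many subspaces have the form $Nh$, $h\in\mathbb R^n$.*

**Proof.** After subtracting a linear function we may assume that all Jacobians of $G$ lie in $N$. Consider the algebraic set

$$\Gamma=\{(a,h)\in\mathbb R^m\times\mathbb R^n: a^{\mathrm T}Bh=0\text{ for all }B\in N\}.$$

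For $(a,h)\in\Gamma$, the distributional derivative $\partial_h(a^{\mathrm T}G)$ vanishes.

Write $\Gamma$ as a finite union of connected analytic manifolds, and let $M$ be one of them. Let $E\subset\mathbb R^m$ and $P\subset\mathbb R^n$ be the spans of its two projections. We claim that $E\times P\subset\Gamma$. We may assume $k=\dim E\geq1$.

Take $(a_1,h_1),\dots,(a_k,h_k)\in M$ such that the $a_i$ form a basis of $E$. Expanding in this basis gives

$$\partial_{h_1}\cdots\partial_{h_k}(a^{\mathrm T}G)=0\qquad\text{for every }a\in E. \tag{3.1}$$

Such tuples are dense in $M^k$, because the Gram determinant of the $a_i$ is analytic on this connected manifold and is not identically zero. By continuity (3.1) holds for all tuples in $M^k$. By multilinearity it holds for all $h_1,\dots,h_k\in P$.

Fix $a\in E$ and $h\in P$, and put $f=a^{\mathrm T}G$. Then $\partial_h^kf=0$. By mollification, $f$ is a polynomial on every line parallel to $h$. Since $f$ is Lipschitzian, these polynomials are affine. Their slopes agree, because $f(x+th)-f(y+th)$ is bounded in $t$. Hence $a^{\mathrm T}JG(x)h$ does not depend on $x\in D_G$, which means that $(a,h)\in\Gamma$. The claim follows.

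Thus $\Gamma$ is a finite union of products $E_j\times P_j$ of subspaces. For each $h$, the space $(Nh)^\perp$ is the union of those $E_j$ for which $h\in P_j$. A real vector space is not a finite union of proper subspaces, so $(Nh)^\perp$ is one of the $E_j$. □

In an affine space of dimension $d\geq2$, we call a set *ruled* if it has the form

$$\{W(w)+tU(w):w\in O,\ t\in\mathbb R\}, \tag{3.2}$$

where $O\subset\mathbb R^s$ is open, $0\leq s\leq d-2$, the functions $W$ and $U$ are locally Lipschitzian, and $U$ does not vanish.

**Proposition 3.2.** *Let $L$ be a $d$-dimensional linear space of matrices which contains an injective matrix. Let $G$ be conical, with all its Jacobians in $A+L$. Put $\Sigma=\Sigma(G)\cap(A+L)$.*

(i) *If $d\geq2$, then $\Sigma$ is covered by a finite set and countably many ruled sets. If $d=2$, the ruled sets can be taken to be finitely many lines.*

(ii) *If $d=1$ and $n\geq2$, then $\Sigma$ is a single point.*

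**Proof.** We may take $A$ to be a Jacobian of $G$, subtract it, and so assume $A=0$. With $N$ as in Lemma 3.1, all Jacobians of $G$ now lie in $N\subset L$. By (2.1),

$$G(h)\in Nh\subset Lh\qquad\text{for all }h.$$

Let $E_h:L\to\mathbb R^m$ be the map $V\mapsto Vh$, and let $E_h^+$ be its pseudoinverse. This depends smoothly on $h$ along any manifold on which $\dim Lh$ is constant. We divide the solutions of

$$Vh=G(h),\qquad V\in L,\quad\|h\|=1,$$

into three cases.

*Case 1: $\dim Lh=d$.* The set $\Omega=\{h:\dim Lh=d\}$ is open and semialgebraic. For $h\in\Omega$ the only solution is $V(h)=E_h^+G(h)$, a locally Lipschitzian function of $h$. At $h\in\Omega\cap D_G$, Euler's identity and uniqueness give $V(h)=JG(h)$. Differentiating $G(h)=V(h)h$ in a direction $v$ then gives

$$[V'(h;v)]h=JG(h)v-V(h)v=0.$$

Since $V'(h;v)\in L$ and $E_h$ is injective, $V'(h;v)=0$. So $V(\cdot)$ is constant on each of the finitely many components of $\Omega$. This case contributes a finite set.

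If $d=1$ and $n\geq2$, then $\Omega=\mathbb R^n\setminus\{0\}$ is connected. This proves (ii). From now on let $d\geq2$.

*Case 2: $V$ is not injective.* The noninjective elements of $L$ form a proper algebraic cone. Its intersection with the unit sphere of $L$ has dimension at most $d-2$. Hence the cone is covered by the origin and finitely many sets (3.2) with $W=0$.

*Case 3: $V$ is injective and $r=\dim Lh<d$.* Put $Y=Nh$. By Lemma 3.1 there are finitely many possible pairs $(Y,r)$, so we fix one. Since $Vh=G(h)\in Y$, the vector $h$ belongs to the semialgebraic cone

$$Z=\{h\neq0:\ Nh=Y,\ \dim Lh=r,\ V'h\in Y\text{ for some injective }V'\in L\}.$$

We show that $\dim Z\leq r$. Consider

$$\mathcal I=\{(h,V'):\ h\in Z,\ V'\in L\text{ is injective},\ V'h\in Y\}.$$

Its fiber over $h\in Z$ is a nonempty open subset of $E_h^{-1}(Y)$. Because $Y\subset Lh$, this space has dimension $d-r+\dim Y$. Its fiber over an injective $V'$ lies in the preimage of $Y$ under $V'$, which has dimension at most $\dim Y$. Therefore

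$$\dim Z+d-r+\dim Y=\dim\mathcal I\leq d+\dim Y,$$

as required.

The unit vectors of $Z$ thus form finitely many analytic cells $u\mapsto h(u)$, each with at most $r-1$ parameters. Cover each cell by countably many open pieces on which $\ker E_{h(u)}$ has a smooth basis $U_1(u),\dots,U_{d-r}(u)$. On such a piece all solutions have the form

$$V=E_{h(u)}^+G(h(u))+\sum_{i=1}^{d-r}t_iU_i(u).$$

This is a set (3.2) with $t=t_1$ and $w=(u,t_2,\dots,t_{d-r})$. The number of parameters in $w$ is at most $(r-1)+(d-r-1)=d-2$.

When $d=2$, the cells in Cases 2 and 3 are points, and we obtain finitely many lines. □

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure. The relative boundary of a compact convex set of dimension $d\geq2$ has positive and finite $\mathcal H^{d-1}$ measure.

**Theorem 3.3** (extreme points). *Let $n\geq2$, and let $F:\mathbb R^n\to\mathbb R^m$ be semismooth at $x$. Suppose that two elements of $\partial F(x)$ differ by an injective matrix, and let $d=\dim\partial F(x)$. Then $d\geq2$, the set $\partial_BF(x)$ has Hausdorff dimension at most $d-1$, and*

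$$\mathcal H^{d-1}(\operatorname{ext}\partial F(x))=0.$$

*If $d=2$, then $\partial F(x)$ is a polygon.*

**Proof.** Put $K=\partial F(x)$ and $G=F'(x;\cdot)$, and let $A+L$ be the affine hull of $K$. By Theorem 2.2, Proposition 3.2 applies and

$$\operatorname{ext}K\subset\partial_BF(x)\subset\Sigma(G)\cap(A+L).$$

A segment has two extreme points, so Proposition 3.2(ii) excludes $d=1$. A ruled set is a locally Lipschitzian image of an open subset of $\mathbb R^{s+1}$ with $s+1\leq d-1$. This gives the bound on $\partial_BF(x)$.

Now consider one ruled set (3.2). If $s<d-2$, it is $\mathcal H^{d-1}$-null. Suppose $s=d-2$. Since $\operatorname{ext}K$ is a Borel set, so is

$$\{(w,t):W(w)+tU(w)\in\operatorname{ext}K\}.$$

A line contains at most two extreme points of $K$. So this set has at most two points for each $w$, and it is null in $\mathbb R^{d-1}$ by Fubini's theorem. Its locally Lipschitzian image is $\mathcal H^{d-1}$-null. Taking the countable union proves the assertion on $\operatorname{ext}K$.

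For $d=2$, the extreme points lie in a finite set and on finitely many lines, so they are finite in number. □

We call $K$ *strictly convex* if every point of its relative boundary is extreme. This includes segments and ellipsoids of every dimension.

**Corollary 3.4.** *Let $n\geq2$. A strictly convex set $K$ is admissible if and only if no two of its elements differ by an injective matrix.*

**Proof.** Combine Corollary 2.4(i) and Theorem 3.3. □

**Corollary 3.5.** *Let $n\geq2$, and let $L$ be a linear space of $m\times n$ matrices. If $L$ contains no injective matrix, then all its nonempty compact convex subsets are admissible. Otherwise the admissible ones form a closed nowhere dense family among these subsets, in the Hausdorff metric.*

**Proof.** The first assertion follows from Corollary 2.4(i). For the second, the family is closed by Proposition 2.3. By Corollary 3.4 it contains no strictly convex set with interior in $L$, and such sets are dense [17]. □

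Thus the theorem of Bartl and Fabian remains true for semismooth functions exactly when $m<n$ or $m=n=1$.

For $m=n\geq2$, the unit ball of the Schatten $p$-norm is admissible exactly when $p=1$ or $p=\infty$. For $p=1$ the extreme points have rank one and $G=0$ serves. The case $p=\infty$ is Example 2.5. The other balls are strictly convex.

Again for $m=n\geq2$, an ellipsoid $\{A+\sum t_iB_i:\sum t_i^2\leq1\}$ is admissible if and only if $\det(\sum t_iB_i)$ vanishes identically. Recognizing admissible ellipsoids is therefore Edmonds' problem [7].

Flanders [9] proved that a real linear space of $m\times n$ matrices of rank at most $r$, with $m\geq n$, has dimension at most $mr$. Hence, for $m\geq n\geq2$, a strictly convex admissible set has dimension at most $m(n-1)$. A ball in the matrices with zero last column attains this bound.

**Remark.** The set $\operatorname{ext}\partial F(x)$ in Theorem 3.3 can have Hausdorff dimension $d-1$. Take a continuous $\varphi:[0,1]\to[1,2]$ whose graph has dimension $2$. It can be assembled from small copies of functions whose graphs have dimensions tending to $2$ [8]. Put $u_\theta=(\cos\theta,\sin\theta)^{\mathrm T}$ and

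$$K=\operatorname{co}\big(\{0\}\cup\{\varphi(\theta)u_\theta u_\theta^{\mathrm T}:0\leq\theta\leq1\}\big).$$

This set spans the symmetric $2\times2$ matrices, so $d=3$. It is admissible with $G=0$. The matrices $\varphi(\theta)u_\theta u_\theta^{\mathrm T}$ lie on distinct extreme rays of the semidefinite cone, so they are extreme in $K$. They form a bi-Lipschitzian image of the graph of $\varphi$.

For general $K$, condition (ii) of Theorem 2.2 still involves the unknown function $G$. We do not have a finite test for arbitrary polytopes.

## 4. The rate of Newton's method

Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitzian, let $F(x^*)=0$, and suppose that all elements of $\partial F(x^*)$ are nonsingular. By Proposition 3.1 of [16], the matrices $V\in\partial F(x)$ are invertible for $x$ near $x^*$, with $\|V\|$ and $\|V^{-1}\|$ uniformly bounded. For small $r$ we may therefore define the *contraction factor*

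$$q_F(r)=\sup\left\{\frac{\|x-V^{-1}F(x)-x^*\|}{\|x-x^*\|}:\ 0<\|x-x^*\|\leq r,\ V\in\partial F(x)\right\}.$$

The proof of Theorem 3.2 of [16] gives $q_F(r)\to0$ under semismoothness, and $q_F(r)=O(r^p)$ under $p$-order semismoothness. The latter is the usual estimate

$$\|x^{k+1}-x^*\|\leq C\|x^k-x^*\|^{1+p},$$

valid for all $x^k$ near $x^*$ and all choices of $V_k$. Our results concern such uniform estimates. An individual sequence may converge faster.

It is known that $q_F(r)\to0$ does not require directional differentiability; see [10, 11]. A slightly better rate does require it, by an elementary integration which we include for completeness.

**Proposition 4.1.** *If $\int_0^{r_0}q_F(r)\,dr/r<\infty$ for some $r_0>0$, then $F$ is semismooth at $x^*$.*

**Proof.** Take $x^*=0$, and let $\Lambda$ bound the generalized Jacobians near $0$. For small $x\ne0$ and $V\in\partial F(x)$,

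$$\|F(x)-Vx\|\leq\Lambda q_F(\|x\|)\|x\|. \tag{4.1}$$

Fix a unit vector $h$. The function $t\mapsto F(th)$ is Lipschitzian near zero. By (2.1) and upper semicontinuity, its derivative lies in $\partial F(th)h$ wherever it exists. So (4.1) gives, for almost all small $t>0$,

$$\left\|\frac d{dt}\,\frac{F(th)}t\right\|\leq\frac{\Lambda q_F(t)}t.$$

Hence $F'(0;h)$ exists and differs from $F(th)/t$ by at most $\Lambda\int_0^tq_F(s)\,ds/s$. Using (4.1) again,

$$\|Vx-F'(0;x)\|\leq\Lambda\|x\|\left(q_F(\|x\|)+\int_0^{\|x\|}q_F(s)\,\frac{ds}s\right).$$

Since $q_F$ is nondecreasing and its integral converges, both terms in parentheses tend to zero. This is (2.2). □

**Theorem 4.2** (attainable rates). *Let $K$ consist of nonsingular $n\times n$ matrices. Let $\omega:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\omega(r)\to0$ as $r\downarrow0$. There is a locally Lipschitzian $F$ with a root $x^*$ such that*

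$$\partial F(x^*)=K\qquad\text{and}\qquad q_F(r)=O(\omega(r))$$

*if and only if $K$ is admissible or $\int_0^1\omega(r)\,dr/r=\infty$.*

**Proof.** If such an $F$ exists and the integral converges, then $K$ is admissible by Proposition 4.1.

If $K$ is admissible, take $F$ from Theorem 2.2(iii). By (2.3), $\|F(x)-JF(x)x\|\leq\omega(\|x\|)\|x\|$. The inverses $JF(x)^{-1}$ are bounded near zero, so $q_F(r)=O(\omega(r))$.

Finally, let $K$ be arbitrary and let the integral diverge. Choose a $C^1$ curve $\gamma:\mathbb R\to K$, constant on $(-\infty,0]$, with $\|\gamma'\|\leq1$, for which every point of $K$ is a cluster point at $+\infty$. For instance, join the terms of a suitable dense sequence by segments and slow to a stop at each term. Put

$$\tau(r)=\int_r^1\omega(s)\,\frac{ds}s,\qquad F(x)=\gamma(\tau(\|x\|))\,x,\qquad F(0)=0.$$

For $r=\|x\|>0$,

$$JF(x)=\gamma(\tau(r))-\omega(r)\,\gamma'(\tau(r))\,\frac{xx^{\mathrm T}}{r^2}.$$

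Thus $F$ is Lipschitzian, and it is $C^1$ away from $0$. Since $\tau(r)\to\infty$ as $r\downarrow0$, the cluster points of $JF(x)$ at the origin are exactly the points of $K$. If $0\in D_F$, then $JF(0)=\lim_{r\downarrow0}\gamma(\tau(r))\in K$. Hence $\partial F(0)=K$. Also $\|F(x)-JF(x)x\|\leq\omega(r)r$, which gives $q_F(r)=O(\omega(r))$. □

The last construction is a quantitative form of the realization theorems of [1, 2]. The other two parts show exactly when its rate can be improved.

**Corollary 4.3.** *Let $K$ consist of nonsingular $n\times n$ matrices. Among the locally Lipschitzian equations with a root $x^*$ at which $\partial F(x^*)=K$, exactly one of the following occurs:*

(i) *$K$ is admissible, and some equation has $q_F(r)=O(r)$, so that* (1.1) *converges quadratically;*

(ii) *$K$ is not admissible, some equation has $q_F(r)=O(1/|\log r|)$, and every equation satisfies*

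$$\limsup_{r\downarrow0}\ q_F(r)\,|\log r|^{1+\varepsilon}=\infty\qquad\text{for all }\varepsilon>0.$$

*For $n=1$ the first alternative always holds. For $n\geq2$ the second holds on an open dense subset of the compact convex sets of nonsingular matrices.*

**Proof.** Apply Theorem 4.2 to moduli which equal $r$, $|\log r|^{-1}$ and $|\log r|^{-1-\varepsilon}$ near zero. The compact convex sets of nonsingular matrices form an open family in the Hausdorff metric. So the last assertions follow from Corollaries 2.4(iii) and 3.5. □

For example, let $n\geq2$ and $0<\delta<1$. If $\partial F(x^*)$ is the segment from $I$ to $(1+\delta)I$, or the Frobenius ball of radius $\delta$ about $I$, then no estimate of order $1+p$ holds for any $p>0$, whatever $F$ may be. If it is the spectral ball of radius $\delta$ about $I$, a quadratic estimate is possible.

This may be compared with the results of Kummer [12] discussed in [16]. He proved convergence when $\partial F(x^*)$ is a singleton, and gave a divergent example in which it is not. Admissibility describes exactly which further sets are reached by the theorem of Qi and Sun. It depends on the shape of the set and is unaffected by translation or scaling.

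There is also a consequence for Newton's method based on B-derivatives. Proposition 3.4 of [16] shows that each of its steps is a step of (1.1) for a suitable $V_k$. Conversely, let $F$ be semismooth at $x$. A nonsingular $V$ solves $Vh=-y$ and $F'(x;h)=-y$ with the same $h$, for some residual $y\ne0$, exactly when $V\in\Sigma(F'(x;\cdot))$. By Theorem 2.2 this holds for every nonsingular $V\in\partial_BF(x)$. If $n\geq2$ and two elements of $\partial F(x)$ have a nonsingular difference, then Proposition 3.2 shows that it fails for almost every $V\in\partial F(x)$, with respect to Lebesgue measure on the affine hull.

## 5. Generalized Hessians

If $f$ has a locally Lipschitzian gradient, then $\partial\nabla f(x)$ is its generalized Hessian. Requiring $F$ to be a gradient forces the matrices to be symmetric. It imposes nothing further.

**Theorem 5.1.** *Let $K$ consist of symmetric $n\times n$ matrices. Then $K=\partial\nabla f(0)$ for some $C^1$ function $f$ whose gradient is semismooth at $0$ if and only if $K$ is admissible. In that case $f$ can be taken to be $C^\infty$ away from $0$, with $\nabla f$ 1-order semismooth at $0$.*

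**Proof.** Only sufficiency needs proof. Let $G$ satisfy Theorem 2.2(ii), and put $g(h)=\frac12h^{\mathrm T}G(h)$. Symmetry and Euler's identity give $\nabla g=G$ almost everywhere. Since $G$ is continuous, $g$ is $C^1$ with gradient $G$. We repeat the construction in Theorem 2.2 with $\omega(r)=\min\{r,1\}$, making two changes.

First, put $g_j=g*\eta_{\varepsilon_j}$, so that $\nabla g_j=G_j$, and let $H=\nabla\sum_j\phi_jg_j$. Then

$$H=\sum_j\phi_jG_j+\sum_j(g_j-g)\nabla\phi_j,$$

$$JH=\sum_j\phi_jJG_j+\sum_j\big[(G_j-G)\nabla\phi_j^{\mathrm T}+\nabla\phi_j(G_j-G)^{\mathrm T}+(g_j-g)\nabla^2\phi_j\big].$$

On $\operatorname{supp}\phi_j$ we have $g_j-g=O(\varepsilon_j)$ for $\varepsilon_j\leq1$. So (2.4) holds with new constants $C_j$ independent of $\varepsilon_j$.

Second, the matrices $B_i=V_i-JH(x_i)$ are now symmetric. In (2.6) replace $\psi_i(z)B_iz$ by the gradient of $\frac12\psi_i(z)z^{\mathrm T}B_iz$. This gradient equals $B_iz$ near $z=0$ and is $O(\rho_i\|B_i\|)$ everywhere. By (2.5), its Jacobian differs from $\psi_i(z)B_i$ by $O(\|B_i\|/T_i)$. These are the properties used in that proof.

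The resulting $F$ satisfies Theorem 2.2(iii). It is Lipschitzian on $\mathbb R^n$ and has a symmetric Jacobian away from $0$, so it is the gradient of a $C^1$ function $f$. □

The results of Section 3 therefore apply to generalized Hessians. In particular, let $n\geq2$ and consider functions with semismooth gradients. A strictly convex set of symmetric matrices is a generalized Hessian of such a function exactly when all differences of its elements are singular.

The augmented Lagrangian gives an example. Consider the term belonging to an inequality $f_i(x)\leq0$, with multiplier $s$ and penalty parameter $r$. By formula (4.2) of [16], its generalized Hessian at a point where $s+rf_i(x)=0$ is a segment whose endpoints differ by

$$r\begin{pmatrix}\nabla f_i(x)\\1/r\end{pmatrix}\begin{pmatrix}\nabla f_i(x)\\1/r\end{pmatrix}^{\mathrm T},$$

a matrix of rank one. For a general function of $n\geq2$ variables with semismooth gradient, Theorem 5.1 and Corollary 3.4 show that the direction of such a segment can have any rank from $1$ to $n-1$, but never rank $n$.

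## References

[1] D. Bartl and M. Fabian, "Every compact convex subset of matrices is the Clarke Jacobian of some Lipschitzian mapping," *Proceedings of the American Mathematical Society* 149 (2021) 4771–4779.

[2] D. Bartl, M. Fabian and J. Kolář, "Clarke Jacobians, Bouligand Jacobians, and compact connected sets of matrices," *Journal of Mathematical Analysis and Applications* 516 (2022) 126491.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[4] J.M. Borwein, W.B. Moors and X. Wang, "Lipschitz functions with prescribed derivatives and subderivatives," *Nonlinear Analysis* 29 (1997) 53–63.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[6] A. Daniilidis, R. Deville and S. Tapia-García, "All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function," arXiv:2405.09206 (2024).

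[7] J. Edmonds, "Systems of distinct representatives and linear algebra," *Journal of Research of the National Bureau of Standards* 71B (1967) 241–245.

[8] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications* (Wiley, Chichester, 1990).

[9] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society* 37 (1962) 10–16.

[10] M.S. Gowda, "Inverse and implicit function theorems for H-differentiable and semismooth functions," *Optimization Methods and Software* 19 (2004) 443–461.

[11] D. Klatte and B. Kummer, "Approximations and generalized Newton methods," *Mathematical Programming* 168 (2018) 673–716.

[12] B. Kummer, "Newton's method for non-differentiable functions," in: J. Guddat et al., eds., *Advances in Mathematical Optimization* (Akademie-Verlag, Berlin, 1988) pp. 114–125.

[13] R. Mifflin, "Semismooth and semiconvex functions in constrained optimization," *SIAM Journal on Control and Optimization* 15 (1977) 959–972.

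[14] S. Müller, "Variational models for microstructure and phase transitions," in: *Calculus of Variations and Geometric Evolution Problems*, Lecture Notes in Mathematics 1713 (Springer, Berlin, 1999) pp. 85–210.

[15] L. Qi, "Convergence analysis of some algorithms for solving nonsmooth equations," *Mathematics of Operations Research* 18 (1993) 227–244.

[16] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Mathematical Programming* 58 (1993) 353–367.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press, Cambridge, 2014).
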